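\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Exact Separation of Quantization and Control in\\ Multilevel Uniform Analog to Digital Converters with Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal Analog to Digital Converters (ADCs) that minimize the worst-case average cost of a filtered conversion error. The output levels are symmetric and equally spaced, their cells cover the input range, and their spacing is at most the width of that range. For every convex even cost and every finite-dimensional shaping filter, we prove that the design problem is equivalent to an unquantized minimax control problem with a bounded control. No further condition on the number of levels, or on the poles and zeros, is needed. For continuous, strictly increasing costs we prove that the classical $\ell^1$ no-overload condition is necessary and sufficient for the optimal performance to be given by the formula of Osqui and Megretski. We also solve two problems in closed form where that condition fails. One is a benchmark with published bounds $0.925$ and $1.1875$, whose optimal performance is shown to be exactly $1$.
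\end{abstract}

\section{INTRODUCTION AND MOTIVATION}

An Analog to Digital Converter (ADC) must replace each sample of a bounded signal by one of finitely many levels, without seeing later samples. The resulting error cannot be removed, but it can be moved away from the frequencies that matter. This paper asks how well that can be done against the worst input, and by which converter.

The standard device is the Delta-Sigma Modulator (DSM), which feeds past quantization errors back through a linear filter \cite{ST}. A bound on the $\ell^1$ norm of this filter keeps the quantizer from overloading \cite{KC,Gun}, and the filter can be designed by convex optimization \cite{NY}. Multistep generalizations are studied in \cite{QG}. These works start from a chosen architecture.

In control theory, Azuma and Sugie \cite{AS1} found the quantizer that minimizes the peak filtered error among quantizers with linear feedback and infinitely many levels. Their framework has been extended to non-minimum-phase plants \cite{AS2}, to limited data rates \cite{OSM}, and recently to periodic plants \cite{Ok}. Here too the feedback is linear.

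Osqui, Megretski and Roozbehani posed the problem over \emph{all} causal converters, and computed upper and lower bounds by value iteration \cite{OMR1,OMR2}; see also \cite{Thesis}. The closest result to ours is due to Osqui and Megretski \cite{OM}. They proved that the greedy DSM is optimal when the quantizer range exceeds an explicit bound, and interpreted this as separation of quantization and control. Their bound is infinite if the shaping filter has a zero on or outside the unit circle. Their theorem makes no assertion when the range is below the bound.

We remove that bound. For uniform levels satisfying \eqref{standing} below, our results are as follows.
\begin{itemize}
\item For convex costs, separation holds for every shaping filter. Whenever finite performance is possible, an optimal ADC consists of a quantizer that never overloads and a state feedback that is optimal for an unquantized problem (Theorem~\ref{sep}). Moreover, every ADC can be replaced by a non-overloading one that is at least as good for all convex finite-horizon worst-case criteria at once (Theorem~\ref{dom}).
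\item For monotone costs satisfying a mild nondegeneracy condition, we determine exactly when the performance formula of \cite{OM} holds (Theorem~\ref{thr}). For quadratic cost we obtain its counterpart for non-minimum-phase filters (Corollary~\ref{quad}).
\item For the absolute-value cost, we solve the benchmark of \cite{OMR1,OMR2} exactly (Theorem~\ref{bench}). We also solve the double integrator in an interval below the overload threshold, where the second-order DSM ceases to be optimal (Theorem~\ref{second}).
\end{itemize}

\subsection*{Notation and Terminology:}
\begin{itemize}
\item Sequences are indexed by $\Z_+=\{0,1,\dots\}$ and vanish at negative times. Those with values in $P$ form the set $\ell_+(P)$.
\item We write $t_+=\max\{t,0\}$ and set $\sgn 0=1$.
\item For a series $f=\sum_{i\ge0}f_iz^{-i}$, we write $\|f\|_1=\sum_i|f_i|\in[0,\infty]$.
\end{itemize}

\section{Problem Formulation}

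We use the model and the performance measure of \cite{OMR1,OM}.

\subsection{Analog to Digital Converters}

Let $2M$ be a positive integer. The set of levels is
\[
U=\{-M\delta,\,-M\delta+\delta,\,\dots,\,M\delta\}.
\]
Throughout the paper,
\begin{equation}\label{standing}
0<\delta\le2,\qquad a:=\delta/2,\qquad \sigma:=M\delta+a-1\ge0 .
\end{equation}
The last inequality says that the cells of width $\delta$ centered at the levels cover $[-1,1]$. All finite alphabets of \cite{OM} are included: there $\delta\le2$, $M$ is an integer, and $M\delta>1$.

An ADC is a map $\Psi:\ell_+([-1,1])\to\ell_+(U)$, $r\mapsto u$, such that $u[n]$ depends only on $r[0],\dots,r[n]$. These maps form the class $\mathcal Y_U$. We write $Q(\theta)$ for the point of $U$ nearest to $\theta$, taking the smaller one in a tie. Then $|\theta-Q(\theta)|\le a$ whenever $|\theta|\le M\delta+a$. For other $\theta$ the quantizer is said to be \emph{overloaded}.

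\subsection{Asymptotic Weighted Average Intensity (AWAI) of a Signal}

The shaping filter $G(z)=C(zI-A)^{-1}B$ has scalar input $w$, scalar output $q$, and state $x\in\R^m$:
\begin{equation}\label{plant}
x[n+1]=Ax[n]+Bw[n],\qquad q[n]=Cx[n],\qquad x[0]=0 .
\end{equation}
The cost $\phi:\R\to[0,\infty)$ is always even and nondecreasing on $[0,\infty)$. The AWAI of $w$ is
\[
\eta_{G,\phi}(w)=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\phi(q[n]).
\]

\subsection{ADC Performance Measure}

The filter is driven by the conversion error $w=r-u$, and an ADC is judged by its worst input:
\[
\J(\Psi)=\sup_{r\in\ell_+([-1,1])}\eta_{G,\phi}\bigl(r-\Psi(r)\bigr).
\]

\subsection{ADC Optimization}

The optimal performance is $\gamma=\inf_{\Psi\in\mathcal Y_U}\J(\Psi)\in[0,\infty]$. An ADC is optimal if it attains this infimum.

\section{Our Approach}

We compare ADC design with a problem that contains no quantizer. Drive \eqref{plant} by
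\begin{equation}\label{control}
w[n]=c[n]+e[n],\qquad |c[n]|\le\sigma,\qquad |e[n]|\le a .
\end{equation}
Here $e$ is an arbitrary disturbance. A \emph{controller} chooses $c[n]$ as a function of $e[0],\dots,e[n-1]$. The value of this control problem is
\[
\Gamma=\inf_{\text{controllers}}\ \sup_{e\in\ell_+([-a,a])}\eta_{G,\phi}(c+e).
\]

Every controller defines an ADC by
\begin{equation}\label{separated}
u[n]=Q\bigl(r[n]-c[n]\bigr),\qquad e[n]=r[n]-c[n]-u[n].
\end{equation}
We call such an ADC \emph{separated}. Since $|r-c|\le1+\sigma=M\delta+a$, its quantizer never overloads. Hence $|e|\le a$ and $r-u=c+e$, which gives
\begin{equation}\label{easy}
\gamma\le\Gamma .
\end{equation}

One might expect \eqref{easy} to be conservative, since a general ADC may overload on purpose or use irregular decision cells. We show that for convex costs this freedom is of no use. At each step, the closed convex hull of the errors that any ADC can be made to commit contains an interval $[c-a,c+a]$ with $|c|\le\sigma$. Convexity then carries this one-step fact to the whole trajectory.

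We will also use a finite version of the control problem. For $s=(s_0,\dots,s_{N-1})\in\{-1,1\}^N$, let $q_s$ be the response of \eqref{plant} to $w[n]=c_n(s_0,\dots,s_{n-1})+as_n$. Put
\begin{equation}\label{program}
P_N=\min_{|c_n(\cdot)|\le\sigma}\ \max_{s}\ \sum_{n=0}^{N-1}\phi(q_s[n]).
\end{equation}
For convex $\phi$ this is a convex program in $2^N-1$ variables. For $\phi(q)=|q|$ it can be written as a linear program.

Several of our tools are classical. Convexity in minimax control of linear systems goes back to Witsenhausen \cite{Wit}, and passing to convex hulls is standard for controlled invariant sets \cite{Bla}. The value iteration in our proof is a game version of the available storage of Willems \cite{Wil}, of the kind used for ADCs in \cite{OMR1,OMR2}. Our contribution is the exact reduction of the quantized problem to \eqref{control}, together with its consequences and the converse in Theorem~\ref{thr}.

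\section{Main Result}

All proofs are given in the Appendix.

\begin{theorem}\label{sep}
Assume \eqref{standing}, let $\phi$ be convex, and let $A,B,C$ be arbitrary.
\begin{enumerate}
\item[(i)] As elements of $[0,\infty]$,
\[
\gamma=\Gamma=\lim_{N\to\infty}\frac{P_N}{N}=\sup_{N\ge1}\frac{P_N}{N}.
\]
In particular, \eqref{separated} turns every optimal controller into an optimal ADC.
\item[(ii)] If $\gamma<\infty$, there is a function $\kappa:\R^m\to[-\sigma,\sigma]$ such that $c[n]=\kappa(x[n])$ is an optimal controller. The ADC
\[
u[n]=Q\bigl(r[n]-\kappa(x[n])\bigr),\qquad x[n+1]=Ax[n]+B(r[n]-u[n]),\qquad x[0]=0,
\]
never overloads and satisfies $\sum_{n=0}^{N-1}\phi(q[n])\le N\gamma$ for every input and every $N$.
\item[(iii)] For fixed $M$, the optimal performance is a convex function of $\delta\in[2/(2M+1),2]$.
\end{enumerate}
\end{theorem}

\begin{remark}
The assumption $\delta\le2$, which is also made in \cite{OM}, cannot be dropped. Take $G=1/z$, $\phi(q)=|q|$, $0\in U$ and $\delta>2$. The ADC $u\equiv0$ has performance $1$, while $\Gamma=\delta/2>1$.
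\end{remark}

The next theorem shows that a given ADC can be put in separated form without knowing the filter or the cost.

\begin{theorem}\label{dom}
Assume \eqref{standing}. For $\Psi\in\mathcal Y_U$, let $K_N(\Psi)\subset\R^N$ be the closed convex hull of the error vectors $(w[0],\dots,w[N-1])$ that $\Psi$ produces as the input varies. There is a separated ADC $\Psi'$ such that $K_N(\Psi')\subset K_N(\Psi)$ for all $N$.
\end{theorem}

Thus no convex function $\R^N\to\R$ of the errors has a larger worst-case value for $\Psi'$ than for $\Psi$. The same follows for the peak criterion $\sup_{r,n}|q[n]|$, simultaneously for all filters.

We next determine when the solution found in \cite{OM} is valid. Let $CB\ne0$, and put
\[
q_0=|CB|\,\delta/2,\qquad h(z)=\frac{CB}{zG(z)}=1+\sum_{i\ge1}h_iz^{-i}.
\]
The greedy ADC $\widehat\Psi$ is given by $u[n]=Q\bigl(r[n]+(CB)^{-1}CAx[n]\bigr)$.

\begin{theorem}\label{thr}
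Assume \eqref{standing} and $CB\ne0$. Let $\phi$, which need not be convex, be left-continuous at $q_0$ and satisfy $\phi(q)>\phi(q_0)$ for all $q>q_0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $(M+1)\delta\ge1+\frac\delta2\|h\|_1$;
\item[(b)] $\J(\widehat\Psi)=\phi(q_0)$;
\item[(c)] $\gamma=\phi(q_0)$.
\end{enumerate}
If (a) fails, then $\gamma>\phi(q_0)$. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold without the two extra assumptions on $\phi$.
\end{theorem}

\begin{remark}
Condition (a) is the classical no-overload condition \cite{KC}, and its sufficiency follows by combining it with the lower bound of \cite{OM}. The new part is the converse: if (a) fails, no sequence of causal converters can even approach $\phi(q_0)$.

To compare the hypotheses, write $G=z^{-1}\mathcal N/\mathcal D$, where $\mathcal N,\mathcal D$ are polynomials in $z^{-1}$ and $\mathcal D$ has constant term $1$. Theorem~1 of \cite{OM} asserts (b) and (c) when $M\delta>1$ and
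\[
(M+1)\delta>\beta:=\Bigl(|CB|\tfrac\delta2\|\mathcal D\|_1+\|\mathcal N\|_1\Bigr)\|1/\mathcal N\|_1 .
\]
Since $h=CB\,\mathcal D/\mathcal N$ and $\|\cdot\|_1$ is submultiplicative, $\beta\ge1+\frac\delta2\|h\|_1$. So that hypothesis implies (a). The gap can be arbitrarily large. For $G=(z-\lambda)/(z(z-1))$ with $0<\lambda<1$, condition (a) reads $M\delta\ge1$, whereas $\beta=(1+\lambda+\delta)/(1-\lambda)$.
\end{remark}

For quadratic cost, Theorem~\ref{thr} can be applied after reflecting zeros into the unit disk, a familiar step in noise shaping \cite{GC}.

\begin{corollary}\label{quad}
Assume \eqref{standing}, $CB\ne0$ and $\phi(q)=q^2$. Let $\zeta_1,\dots,\zeta_l$ be the finite zeros of $G$ of modulus greater than $1$, with multiplicity, and put
\[
G_o(z)=G(z)\prod_{i=1}^l\frac{|\zeta_i|\,(z-1/\bar\zeta_i)}{z-\zeta_i}.
\]
Then $\gamma\ge\bigl(q_0\prod_i|\zeta_i|\bigr)^2$. Equality holds if and only if $G_o$ satisfies (a), and in that case the greedy ADC of $G_o$ is optimal for $G$. For fixed $\delta$, this happens for all large $M$ if $G$ has no zero on the unit circle, and for no $M$ otherwise.
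\end{corollary}

The last two theorems use Theorem~\ref{sep} to solve problems in which (a) fails. The first is the numerical example of \cite{OMR1,OMR2}, for which \cite{OMR2} reports $0.925\le\gamma\le1.1875$.

\begin{theorem}\label{bench}
Let $G(z)=\frac{z+1}{z(z-1)}$, $U=\{-1.5,\,0,\,1.5\}$ and $\phi(q)=|q|$. Then $\gamma=1$. With $\alpha=\sqrt2-1$ and
\[
Y(p)=\min\Bigl\{\frac p{\sqrt2},\ \alpha\Bigl(p+\frac\alpha4\Bigr),\ \frac54-p\Bigr\},
\]
an optimal ADC is
\[
u[n]=Q\bigl(r[n]+p[n]+\sgn(p[n])\,Y(|p[n]|)\bigr),\qquad p[n]=\sum_{j<n}(r[j]-u[j]).
\]
\end{theorem}

For $G=z/(z-1)^2$, the greedy ADC is the second-order DSM, and (a) reads $M\delta\ge1+\delta$.

\begin{theorem}\label{second}
Assume \eqref{standing}, and let $G(z)=z/(z-1)^2$ and $\phi(q)=|q|$. Suppose that $D=1+\delta-M\delta$ satisfies $0<D\le\frac{3-\sqrt3}4\,\delta$. Then
\[
\gamma=\frac\delta2+\frac D{2\sqrt3},\qquad\text{whereas}\qquad \J(\widehat\Psi)\ge\frac{3\delta}4-\frac D2 .
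\]
An optimal ADC is given by \eqref{separated} with the feedback \eqref{law2} below. The second-order DSM is strictly suboptimal whenever $0<D<\frac{3-\sqrt3}4\,\delta$.
\end{theorem}

\begin{remark}
In this example the optimal performance is continuous at the threshold $D=0$. The performance of the DSM jumps there by at least $50\%$.
\end{remark}

\section{CONCLUSION}

For uniform levels satisfying \eqref{standing} and any convex cost, quantization and control separate exactly. The step size becomes a disturbance bound and the quantizer range becomes a control bound. The greedy solution of \cite{OM} is the case in which the control bound is never binding. In the two examples solved here the bound is binding, and the optimal feedback we find is nonlinear.

We have not treated nonuniform levels or $\delta>2$. The latter includes two-level converters whose levels lie outside the input range. We also leave open whether separation holds for nonconvex costs when (a) fails. For a general filter the optimal feedback is obtained through a limit, and the programs \eqref{program} grow exponentially with the horizon.

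\section{APPENDIX}

We will repeatedly use the following fact, which holds because $\delta\le2$ and $U$ lies in one coset of $\delta\Z$:
\begin{equation}\label{coset}
\text{for every $\theta\in\R$ there is $r\in[-1,1]$ with } r-U\subset\theta+\delta\Z .
\end{equation}

\begin{lemma}\label{interval}
Let $I$ be a closed interval, possibly unbounded, that meets $r-U$ for every $r\in[-1,1]$. Then $I\supset[c-a,c+a]$ for some $|c|\le\sigma$. Consequently, for every convex $F:\R\to\R$ there is $r\in[-1,1]$ such that
\begin{equation}\label{onestep}
F(r-u)\ge\min_{|c|\le\sigma}\max_{\pm}F(c\pm a)\qquad\text{for all }u\in U .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $l_1\le l_2$ be the endpoints of $I$. Taking $r=1$ gives $l_2\ge1-M\delta=a-\sigma$. Taking $r=-1$ gives $l_1\le\sigma-a$. By \eqref{coset}, $I$ meets every coset of $\delta\Z$, so $l_2-l_1\ge2a$. Together with $\sigma\ge0$, these inequalities give
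\[
\max\{l_1+a,-\sigma\}\le\min\{l_2-a,\sigma\}.
\]
Any $c$ between the two sides has the required property.

For the second claim, let $r$ maximize the continuous function $\min_{u\in U}F(r-u)$ on $[-1,1]$, and let $F^*$ be the maximum. The closed interval $\{F\le F^*\}$ satisfies the hypothesis of the first claim. Hence the right side of \eqref{onestep} is at most $F^*$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{sep}}

For a convex function $V:\R^m\to\R$, define
\[
(\T V)(x)=\min_{|c|\le\sigma}\max_\pm V\bigl(Ax+B(c\pm a)\bigr).
\]
The function $\T V$ is convex, being a partial minimum of a jointly convex function over a convex set. It is even if $V$ is even, and $\T$ preserves pointwise order. Fix $\lambda\in[0,\infty)$ and set
\[
W_0=0,\qquad W_{N+1}(x)=\bigl(\phi(Cx)-\lambda+(\T W_N)(x)\bigr)_+ .
\]
By induction, the $W_N$ are finite, nonnegative, convex and even, and $W_N\le W_{N+1}$. An even convex function is smallest at the origin, so
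\begin{equation}\label{origin}
W_N(x)\ge W_N(0)\qquad\text{for all }x .
\end{equation}

\emph{Case A: $W_N(0)=0$ for all $N$.} Let $W=\sup_NW_N$, so that $W\ge0$ and $W(0)=0$. If $W(x)<\infty$, consider the sets
\[
\Bigl\{c\in[-\sigma,\sigma]:\ \max_\pm W_N\bigl(Ax+B(c\pm a)\bigr)\le W(x)-\phi(Cx)+\lambda\Bigr\}.
\]
They are compact and decrease with $N$. They are nonempty because $W_{N+1}(x)\le W(x)$. Choose $\kappa(x)$ in their intersection, and put $\kappa(x)=0$ where $W(x)=\infty$. Using convexity of $W_N$ and letting $N\to\infty$, we obtain
\[
W\bigl(Ax+B(\kappa(x)+e)\bigr)\le W(x)-\phi(Cx)+\lambda\qquad(W(x)<\infty,\ |e|\le a).
\]
Under the feedback $c=\kappa(x)$, therefore, $W$ stays finite along every trajectory from the origin. Summation gives
\begin{equation}\label{diss}
\sum_{n=0}^{N-1}\phi(q[n])\le N\lambda\qquad\text{for all $N$ and all }e\in\ell_+([-a,a]).
\end{equation}
In particular, $\Gamma\le\lambda$ and $P_N\le N\lambda$ for all $N$.

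\emph{Case B: $\omega:=W_N(0)>0$ for some $N$.} Fix any ADC. We construct its input in consecutive episodes. An episode that starts at time $n_0$ ends at the first time $n_0+i$ for which $W_{N-i}(x[n_0+i])=0$, and the next episode starts at that time. Its length lies between $1$ and $N$, by \eqref{origin} and $W_0=0$.

At a time $n=n_0+i$ before the end, put $j=N-i$. Choose $r[n]$ by applying \eqref{onestep} to $F(w)=W_{j-1}(Ax[n]+Bw)$. Since $W_j(x[n])>0$, whatever level the ADC selects we have
\begin{equation}\label{push}
W_j(x[n])=\phi(q[n])-\lambda+(\T W_{j-1})(x[n])\le\phi(q[n])-\lambda+W_{j-1}(x[n+1]).
\end{equation}
The sum of $\phi(q[n])-\lambda$ over the episode is thus at least $W_N(x[n_0])\ge\omega$. Evaluating the running average at the ends of episodes shows that
\[
\gamma\ge\lambda+\omega/N>\lambda .
\]

The same episodes can be played in the program defining $P_K$. Indeed, for any admissible $c[n]$, one of the two signs $s_n$ gives \eqref{push}, by the definition of $\T$. Completed episodes cover at least $K-N$ of the first $K$ steps, and the remaining costs are nonnegative. Hence $P_K\ge\lambda(K-N)$, and $\liminf_KP_K/K\ge\lambda$.

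\emph{Conclusion.} If $\gamma<\infty$, take $\lambda=\gamma$. Case B is impossible, so Case A and \eqref{easy} give $\Gamma=\gamma$ and $P_N\le N\gamma$. Statement (ii) follows from \eqref{diss} and \eqref{separated}. If $\gamma=\infty$, then $\Gamma=\infty$ by \eqref{easy}.

If $0\le\lambda<\gamma$, then Case A is impossible by \eqref{easy}, so $\liminf_KP_K/K\ge\lambda$. Since also $P_K\ge0$, this completes (i).

Finally, the objective in \eqref{program} is jointly convex in $a$ and the controls, and the constraints are linear in $\sigma$ and the controls. So $P_N$ is convex in $(a,\sigma)$. For fixed $M$ this pair is affine in $\delta$, and (iii) follows from $\gamma=\sup_NP_N/N$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{dom}}

Write $K_N=K_N(\Psi)$, with $K_0$ a single point. The set
\[
Z_N=\{(p,c)\in\R^N\times[-\sigma,\sigma]:\ (p,c-a),\,(p,c+a)\in K_{N+1}\}
\]
is compact and convex, and so is its projection to $\R^N$.

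Let $p$ be the error vector produced by some $r[0],\dots,r[N-1]$. Keep these samples fixed, and let $I$ be the closed convex hull of the values of $w[N]$ as $r[N]$ ranges over $[-1,1]$. Then $\{p\}\times I\subset K_{N+1}$, and Lemma~\ref{interval} applies to $I$. So $p$ lies in the projection of $Z_N$. That projection therefore contains all of $K_N$.

Define a controller recursively. Given $p=(w[0],\dots,w[N-1])\in K_N$, choose $c[N]$ with $(p,c[N])\in Z_N$. By convexity, $(p,c[N]+e[N])\in K_{N+1}$ for every $|e[N]|\le a$, so the recursion continues. The separated ADC of this controller is the required $\Psi'$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thr}}

Put $v[n]=q[n+1]/(CB)$ and $\psi(v)=\phi(CB\,v)$. The AWAI is the upper limit of the averages of $\psi(v[n])$, and $\psi(a)=\phi(q_0)$. Since $w$ is the convolution of $h$ and $v$,
\begin{equation}\label{vy}
v[n]=y[n]+r[n]-u[n],\qquad y[n]:=(CB)^{-1}CAx[n]=-\sum_{i=1}^nh_iv[n-i].
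\end{equation}
By \eqref{coset}, the input can place $v[n]$ in any prescribed coset of $2a\Z$. Using the coset $a+2a\Z$ at every step gives $\gamma\ge\psi(a)$, as in \cite{OM}. Hence (b) implies (c).

Condition (a) is equivalent to $a\sum_{i\ge1}|h_i|\le\sigma$. If it holds and $|v[j]|\le a$ for $j<n$, then $|y[n]|\le\sigma$. The greedy quantizer is then not overloaded, so $|v[n]|\le a$. By induction $\J(\widehat\Psi)\le\psi(a)$, and (b) follows.

Now suppose that (a) fails. Choose $k$ so that $L=\sum_{i=1}^k|h_i|$ satisfies $aL=\sigma+2\Delta$ with $\Delta>0$. The input will try to impose the sign pattern that makes $|y|$ largest. It uses margins chosen so that an ADC which departs from the pattern loses more than it has saved.

Put $\epsilon_{k+1}=\Delta$, and write
\[
g_j=\psi(a+\epsilon_j)-\psi(a),\qquad l_j=\psi(a)-\psi(a-\epsilon_j).
\]
We have $g_j>0$ whenever $\epsilon_j>0$. By left-continuity we can choose $\epsilon_k,\dots,\epsilon_1\in(0,\Delta/L]$, in this order, so that
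\[
l_j\le\frac1{2k}\min_{j<i\le k+1}g_i\qquad(1\le j\le k).
\]
Note that $\Delta/L\le a/2$.

Fix any ADC, and consider an episode starting at time $n_0$. Let $s$ be the sign of $-\sum_{n<n_0}h_{n_0+k-n}v[n]$, which is the contribution of the past to $y[n_0+k]$. At step $j=1,\dots,k$, that is, at time $n=n_0+j-1$, choose $r[n]$ so that
\[
v[n]\in\theta_j+2a\Z,\qquad \theta_j=-s\,\sgn(h_{k+1-j})\,(a-\epsilon_j).
\]
If $v[n]\ne\theta_j$, then $|v[n]|\ge a+\epsilon_j$, and the episode ends with this step. If $v[n]=\theta_j$ at all $k$ steps, then \eqref{vy} gives $s\,y[n_0+k]\ge aL-\Delta=\sigma+\Delta$. In that case choose $r[n_0+k]=s$. Then
\[
s\,v[n_0+k]\ge\sigma+\Delta+1-M\delta=a+\epsilon_{k+1},
\]
and the episode ends with step $k+1$.

Over an episode that ends with step $j$, the sum of $\psi(v[n])-\psi(a)$ is at least $g_j-\sum_{i<j}l_i\ge g_j/2$. Repeating episodes yields
\[
\gamma\ge\psi(a)+\frac{\min_jg_j}{2(k+1)}>\psi(a),
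\]
because the $g_j$ do not depend on the ADC. So (c) fails. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{quad}}

The filter $G_o$ is real, and its leading coefficient is $CB\prod_i|\zeta_i|$. It has no finite zeros outside the closed unit disk, and it has the same zeros on the circle as $G$. Hence $\|1/(zG_o)\|_1<\infty$ exactly when $G$ has no zero on the circle. By Theorem~\ref{thr}, it suffices to show that $\eta_{G,\phi}(w)=\eta_{G_o,\phi}(w)$ for every bounded $w$.

Let $q$ and $\tilde q$ be the responses of $G$ and $G_o$ to $w$. The filter $S=G/G_o$ is causal, stable and all-pass, and it maps $\tilde q$ to $q$. Apply $S$ to $\tilde q$ truncated to $[0,N)$. Parseval's identity gives
\[
\sum_{n<N}\tilde q[n]^2=\sum_{n<N}q[n]^2+R_N,\qquad 0\le R_N\le C_1\sum_{n<N}\vartheta^{N-n}\tilde q[n]^2 .
\]
Here $R_N$ is the output energy from time $N$ on. Its bound, with constants $C_1$ and $\vartheta\in(0,1)$, follows from the geometric decay of the impulse response of $S$ and the Cauchy--Schwarz inequality. In particular, $\eta_{G,\phi}(w)\le\eta_{G_o,\phi}(w)$.

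For the reverse inequality, assume $\eta_{G,\phi}(w)<\infty$. Write $G=z^{-1}\mathcal N/\mathcal D$ with $\mathcal N,\mathcal D$ coprime. Then $G_o=z^{-1}\mathcal N_o/\mathcal D$ for a polynomial $\mathcal N_o$ in $z^{-1}$. Choose polynomials with $X_1\mathcal D+X_2\mathcal N=1$, so that
\[
G_o=z^{-1}\mathcal N_oX_1+\mathcal N_oX_2\,G .
\]
Thus $\tilde q$ is obtained from $w$ and $q$ by finite impulse response filters, and $\sum_{n<N}\tilde q[n]^2=O(N)$. It follows that $\sum_{K\le2N}R_K=O(N)$. Some integer $K\in[N,N+\sqrt N]$ therefore has $R_K=O(\sqrt N)$, and
\[
\sum_{n<N}\tilde q[n]^2\le\sum_{n<K}q[n]^2+O(\sqrt N).
\]
Divide by $N$ and take upper limits. \hfill$\blacksquare$

\subsection*{A verification lemma}

In Theorems \ref{bench} and \ref{second} we have $CB=1$, and we write $v[n]=q[n+1]$. A superscript $+$ denotes the next value of a state.

\begin{lemma}\label{verify}
Consider \eqref{plant}, \eqref{control} with $\phi(q)=|q|$. Let $V\ge0$ be a function of the state with $V(0)=0$, such that $V(x[n+1])\le C_1(1+|v[n]|+|v[n-1]|)$ along all trajectories, for a constant $C_1$. Suppose that:
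\begin{itemize}
\item[(L)] for every state and every $|c|\le\sigma$, some $e=\pm a$ gives $|v|+V(x^+)\ge\lambda+V(x)$;
\item[(U)] a feedback with $|c|\le\sigma$ keeps the state in a set containing $0$, and on this set it gives $|v|+V(x^+)\le\lambda+V(x)$ for all $|e|\le a$.
\end{itemize}
Then $\Gamma=\lambda$, and this feedback is optimal.
\end{lemma}

\begin{IEEEproof}
Summing (U) shows that the feedback has cost at most $\lambda$. Against any controller, (L) gives a disturbance with $\sum_{n<N}|v[n]|+V(x[N])\ge N\lambda$ for all $N$. If the resulting AWAI is finite, then $|v[N-1]|+|v[N-2]|$ is bounded along a subsequence, and hence so is $V(x[N])$. The AWAI is therefore at least $\lambda$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{bench}}

Here $a=3/4$ and $\sigma=5/4$. With $p[n]=\sum_{j<n}w[j]$ we have $p^+=p+c+e$ and $v=p+p^+$. Define
\[
\Lambda(\xi)=\tfrac14+\alpha\xi+2\bigl(\xi-\tfrac\alpha4\bigr)_+,\qquad V(p)=\Bigl(\Lambda\bigl(|p|-\tfrac34\bigr)\Bigr)_+ .
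\]
The function $V$ is even and convex, and $V(0)=0$. The growth condition of Lemma~\ref{verify} holds because $2p^+=v+w$. Moreover, $V(\frac34+\xi)\ge\Lambda(\xi)$ for all $\xi$, with equality for $\xi\ge-\frac12$. For $p\ge0$, expanding the definitions gives
\begin{equation}\label{VY}
V(p)=\max\Bigl\{0,\ \alpha p-\tfrac{3\sqrt2-4}4,\ (1+\sqrt2)p-\tfrac{5\sqrt2}4\Bigr\}=p-\sqrt2\,Y(p).
\end{equation}

We verify (L) and (U) with $\lambda=1$. By symmetry, assume $p\ge0$. Write $c=-p-\xi$, so that every admissible control has $\xi\le\frac54-p$. For $e=\pm\frac34$, the quantity $|v|+V(p^+)$ equals
\[
f_\pm=\bigl|p-\xi\pm\tfrac34\bigr|+V\bigl(\tfrac34\mp\xi\bigr).
\]
The lower bound on $V$ gives
\begin{equation}\label{fpm}
f_\pm\ge1+L_\pm(\xi),\qquad L_+(\xi)=p-\sqrt2\,\xi,\qquad L_-(\xi)=-p+\sqrt2\,\xi+2\bigl(\xi-\tfrac\alpha4\bigr)_+ .
\end{equation}
The function $L_+$ decreases and $L_-$ increases. They are equal at $\xi^*=\min\{p/\sqrt2,\ \alpha(p+\alpha/4)\}$. Also $Y(p)=\min\{\xi^*,\frac54-p\}$, and $L_+(Y(p))=V(p)$ by \eqref{VY}.

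\emph{Condition (L).} If an admissible $\xi$ satisfies $\xi\le\xi^*$, then $\xi\le Y(p)$ and $L_+(\xi)\ge V(p)$. Otherwise $Y(p)=\xi^*$, and $L_-(\xi)\ge L_-(\xi^*)=V(p)$.

\emph{Condition (U).} On the set $|p|\le\frac54$, use $\xi=Y(p)$ for $p\ge0$ and extend by symmetry. Then $0\le\xi\le p$. Also $\xi\le\frac12$: use the second term of $Y$ if $p\le\frac34$, and the third otherwise. Hence $|c|=p+\xi\le\frac54$ and $|p^+|\le\xi+\frac34\le\frac54$.

For this $\xi$, the bound on $f_+$ in \eqref{fpm} is an equality, so $f_+=1+V(p)$. If $p-\xi\le\frac34$, the bound on $f_-$ is also an equality, and $\xi\le\xi^*$ gives $f_-\le f_+$. If $p-\xi>\frac34$, then
\[
f_+-f_-\ge\tfrac32-V\bigl(\tfrac34+\xi\bigr)\ge\tfrac32-V\bigl(\tfrac54\bigr)=\tfrac14 .
\]
Convexity in $e$ extends the bound $|v|+V(p^+)\le1+V(p)$ to all $|e|\le\frac34$.

Lemma~\ref{verify} gives $\Gamma=1$, and Theorem~\ref{sep} gives $\gamma=1$. The stated ADC is \eqref{separated} for this feedback. \hfill$\blacksquare$

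\subsection*{Proof of Theorem \ref{second}}

Measure all signals in units of $a$, and put $d=D/a$. In these units
\[
0<d\le\frac{3-\sqrt3}2,\qquad |e|\le1,\qquad |c|\le\sigma=3-d .
\]
Take $(v_1,v_2)=(v[n-1],v[n-2])$ as the state. With $y=2v_1-v_2$ and $t=y+c$, the dynamics are
\[
v=t+e,\qquad |t-y|\le\sigma,\qquad (v_1,v_2)^+=(v,v_1).
\]
Introduce the constants
\[
\nu=\frac{1+\sqrt3}2,\quad k=2-\sqrt3,\quad g=\frac d{2\sqrt3},\quad b=1-\frac{3+\sqrt3}6\,d,\quad \bar t=\Bigl(\frac12+\frac1{\sqrt3}\Bigr)d .
\]
They satisfy $\frac12\le b<1$ and $\frac d2<\bar t<1$, as well as
\begin{gather*}
\nu k=\nu-1,\qquad (3\nu+1)k=\nu,\qquad \nu+1=\sqrt3\,\nu,\\
(\nu-1)(1-b)=\nu(b-1+d)=g,\qquad k(1+\bar t-b)=k\bar t+g/\nu=d/2 .
\end{gather*}
Define
\[
\tau(v)=k(|v|-b)_+,\qquad S(v_1,v_2)=\max\{\tau(v_1),\ |2v_1-v_2|-\sigma\}.
\]
We apply Lemma~\ref{verify} with $V=\nu S$ and $\lambda=1+g$. Its growth condition is clear. By symmetry, assume $v_1\ge0$, and write $S$ for $S(v_1,v_2)$.

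The quantity $|v|+V(v,v_1)$ is the maximum of
\[
F_1(v)=|v|+\nu\tau(v),\quad F_2(v)=|v|+\nu(v_1-2v-\sigma),\quad F_3(v)=|v|+\nu(2v-v_1-\sigma).
\]
Here $F_1$ increases with $|v|$, $F_2$ decreases with $v$, and $F_3$ increases with $v$. The identities above give
\begin{align}
F_1\bigl(\pm(1+|t|)\bigr)&=1+g+\nu|t|,\label{F1}\\
F_2(t-1)&\ge1+g+\nu t+(3\nu+1)\bigl(k(v_1-b)-t\bigr),\label{F2}\\
F_3(t+1)&=1+\nu t+\nu\bigl(\sqrt3\,t+d-1-v_1\bigr)\qquad(t\ge0),\label{F3}
\end{align}
with equality in \eqref{F2} when $t\le1$.

\emph{Condition (L).} Every admissible $t$ has $|t|\ge|y|-\sigma$. If $|t|\ge\tau(v_1)$, then $|t|\ge S$, and (L) follows from \eqref{F1} with $e=\sgn t$. Otherwise $S=k(v_1-b)>|t|$, and \eqref{F2} gives $F_2(t-1)\ge1+g+\nu S$.

\emph{Condition (U).} On the set $\Omega=\{|v_1|,|v_2|\le1+\bar t,\ |y|\le\sigma+\bar t\}$, use the feedback
\begin{equation}\label{law2}
c=\sgn(v_1)\,S(v_1,v_2)-(2v_1-v_2)\qquad\text{(in units of $a$)}.
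\end{equation}
For $v_1\ge0$ this means $t=S$. On $\Omega$ we have $\tau(v_1)\le d/2$, so $0\le t\le\bar t$. Further,
\[
y+\sigma\ge2-d-\bar t\ge d/2\ge\tau(v_1).
\]
Hence $t=\max\{\tau(v_1),y-\sigma\}$ and $|t-y|\le\sigma$, so the feedback is admissible.

We claim that
\begin{equation}\label{aux}
\sqrt3\,t+d-1-v_1\le g/\nu .
\end{equation}
If $t=\tau(v_1)$, then $\sqrt3\,t\le\sqrt3\,kv_1\le v_1$, and the left side is negative. If $t=y-\sigma$, then $v_1=(y+v_2)/2\ge(2-d+t-\bar t)/2$. Since $t\le\bar t$, the left side is then at most
\[
\sqrt3\,\bar t+\tfrac32d-2=g/\nu+\bigl(2+\tfrac2{\sqrt3}\bigr)d-2\le g/\nu,
\]
where the last step uses $d\le(3-\sqrt3)/2$. This proves \eqref{aux}.

By \eqref{F1}--\eqref{F3}, \eqref{aux} and the stated monotonicity, each $F_i$ is at most $1+g+\nu t$ on $[t-1,t+1]$. This is the inequality in (U). The set $\Omega$ is invariant because $|v|\le1+\bar t$ and
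\begin{align*}
2v-v_1-\sigma&\le2t+d-1-v_1\le kt+g/\nu\le d/2\le\bar t,\\
v_1-2v-\sigma&\le v_1-1+d-2k(v_1-b)\le\bar t+d-2k(1+\bar t-b)=\bar t .
\end{align*}
The second line uses $t\ge k(v_1-b)$, $2k<1$ and $v_1\le1+\bar t$. By Lemma~\ref{verify} and Theorem~\ref{sep}, in the original units,
\[
\gamma=a(1+g)=\frac\delta2+\frac D{2\sqrt3}.
\]

\emph{The greedy ADC.} In units of $a$, the input ranges over $[-\rho,\rho]$ with $\rho=1/a\ge1$, the largest level is $2M$, and $\sigma=2M+1-\rho$. Suppose that $y\ge0$, and now put $t=(y-\sigma)_+$. The input can make $v=y+r-Q(y+r)$ equal to any $\theta\in(t-1,t+1)$, and also to $\theta=t+1$ if $t>0$. For $t=0$ this follows from \eqref{coset}, since there is no overload. For $t>0$, take $r=\rho-(t+1-\theta)$. Then $y+r=2M+\theta>2M-1$, so the largest level is selected. The mirror statement holds for $y\le0$, as no ties occur.

Define $\vartheta\in(0,1)$ by $(1-d/4)(1-\vartheta)=d/2$, and put
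\[
\xi_j=2-\frac d2-\Bigl(1-\frac d4\Bigr)\vartheta^j\quad(j\ge0),\qquad p_j=1-\frac d2+\frac{\xi_j-\xi_{j-1}}2\quad(j\ge1).
\]
Then $\xi_0=p_1=1-d/4$, the $p_j$ are positive and decreasing, and $1<\xi_j<2-d/2$ for $j\ge1$. We claim that the input can force
\[
v=(\xi_0,\,-p_1,\,-\xi_1,\,p_2,\,\xi_2,\,-p_3,\,-\xi_3,\,\dots).
\]
The first two samples are available because $|y|<2<\sigma$ at those times. Up to sign, there are two further situations.
\begin{itemize}
\item After the samples $-\xi_{j-1},p_j$, we have $y=2p_j+\xi_{j-1}=\sigma+\xi_j-1$. So $t=\xi_j-1>0$, and $\xi_j=t+1$ is available.
\item After the samples $p_j,\xi_j$, we have $y>0$ and $y-\sigma=2\xi_j-p_j-\sigma<1-p_j\le1-p_{j+1}$. So $t<1-p_{j+1}$, and $-p_{j+1}$ is available.
\end{itemize}
The average of $|v|$ along this sequence tends to $(3-d)/2$. Hence $\J(\widehat\Psi)\ge a(3-d)/2=3\delta/4-D/2$. Finally, $(3-d)/2>1+g$ exactly when $d<(3-\sqrt3)/2$. \hfill$\blacksquare$

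\end{document}
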